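# A SHORT PROOF OF THE LAW OF LARGE NUMBERS FOR $U$-PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arcones and Giné characterized the uniform law of large numbers for $U$-processes, over a measurable class of symmetric kernels with integrable envelope, by a Rademacher condition and by a random entropy condition. An elementary proof of their theorem is given, for kernels of any fixed order and under the same hypotheses. Randomization and its converse are each obtained by differentiating a polynomial in one variable, and the necessity of the entropy condition is obtained by comparing two volumes. Decoupling inequalities, Hoeffding's decomposition, Gaussian processes and Sudakov's minoration are not used.

*Key words and phrases.* $U$-process, uniform law of large numbers, randomization, metric entropy.

## 1. Introduction.

Let $X_1,X_2,\dots$ be the coordinates of the product probability space $(S,\mathscr S,P)^{\mathbb N}$. Fix $m\ge1$, and let $\mathscr F$ be a nonempty class of symmetric measurable real functions on $S^m$, with envelope $F=\sup_{f\in\mathscr F}|f|$. For $n\ge m$, denote by $I_m^n$ the set of $m$-tuples $\mathbf i=(i_1,\dots,i_m)$ of distinct elements of $\{1,\dots,n\}$, and by $\operatorname{Av}$ the average over $\mathbf i\in I_m^n$. With $X_{\mathbf i}=(X_{i_1},\dots,X_{i_m})$, the associated $U$-process is

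$$U_m^n(f)=\operatorname{Av}f(X_{\mathbf i}),\qquad f\in\mathscr F. \tag{1.1}$$

The class satisfies the law of large numbers if, almost surely, $U_m^n(f)\to P^mf$ uniformly on $\mathscr F$.

For $m=1$ this property was characterized through random entropies by Vapnik and Červonenkis (1981) and Giné and Zinn (1984). Nolan and Pollard (1987) gave sufficient conditions for $m=2$. The characterization for all $m$ is Theorem 3.1 of Arcones and Giné (1993), and the purpose of this note is to prove that theorem more simply. Their central limit theorems are not considered here.

The original proof rests on three tools. The decoupling inequality of de la Peña (1992) and its converse are used to insert and remove random signs; de la Peña and Giné (1999) give a full account of this method. Hoeffding's decomposition enters in the necessity of the Rademacher condition, a step written out only for $m=2$. The necessity of the entropy condition is deduced from the Sudakov type inequality of Carl and Pajor (1988).

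Sherman (1994) showed how to randomize degenerate kernels without decoupling; see also Song, Chen and Kato (2019) and Minsker and Yao (2026). His method produces products of signs, and it reaches general kernels through Hoeffding's decomposition. Lower bounds for Rademacher processes have recently received new proofs [Liu and Zadik (2026), Bednorz, Martynek and Meller (2026)], but these concern a far deeper theorem than is needed here.

The proof below uses none of the three tools and treats all $m$ at once. The only limit theorem it quotes is Doob's theorem on reversed submartingales, which serves, as in the original, to pass between almost sure convergence and convergence in mean.

Several of the devices have antecedents. Mixing a sample with an independent copy and then conditioning appears in de la Peña (1992) and Sherman (1994). Biasing the mixture and differentiating in the bias is adapted from the proof of the dimension-free Pisier inequality by Ivanisvili, van Handel and Volberg (2020). Bounding one coefficient of a polynomial by its values is familiar from the study of polynomial chaos [e.g., Kwapień (1987)]. The sources of the geometric argument are indicated where it appears.

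Section 2 contains two estimates for subsets of $\mathbb R^n$ and a remark on polynomials. The theorem is stated and proved in Section 3.

We write $\|\phi\|_{\mathscr F}=\sup_{f\in\mathscr F}|\phi(f)|$, and $\{\varepsilon_j\}$ denotes a Rademacher sequence independent of $X=\{X_j\}$. We call $\mathscr F$ *measurable* if $F$, $\|U_m^n-P^m\|_{\mathscr F}$ and $\|\operatorname{Av}\varepsilon_{i_1}f(X_{\mathbf i})\|_{\mathscr F}$, $n\ge m$, are measurable for the completed product measures. This asks no more than the convention of Arcones and Giné. Covering numbers need not be measurable, so outer probability and outer expectation $E^*$ are used for them.

## 2. Preliminaries.

On $\mathbb R^n$ we use the normalized norm and inner product

$$|x|_1=\frac1n\sum_{j=1}^n|x_j|,\qquad \langle x,y\rangle=\frac1n\sum_{j=1}^nx_jy_j.$$

For a nonempty bounded set $T\subset\mathbb R^n$, let

$$r(T)=E_\varepsilon\sup_{y\in T}|\langle\varepsilon,y\rangle|.$$

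A $\delta$-net of $T$ is a subset of $T$ that comes within $|\cdot|_1$-distance $\delta$ of every point of $T$. Let $N(\delta,T)$ be the least size of a $\delta$-net.

The first estimate comes from an $\ell_1$ form of Urysohn's inequality. Bounds on volume by Rademacher averages belong to the local theory of Banach spaces [see Pajor (1985) and Carl and Pajor (1988)], and no novelty is claimed for the statement. The representation (2.2) in its proof is the one behind minimax prediction of binary sequences [Cover (1965), Cesa-Bianchi and Lugosi (1999)].

**PROPOSITION 2.1.** *For every nonempty bounded $T\subset\mathbb R^n$ and every $\delta>0$,*

$$N(\delta,T)\le\bigl(1+2r(T)/\delta\bigr)^n. \tag{2.1}$$

**PROOF.** Put $r=r(T)$, and let $K$ be the closed unit ball of $|\cdot|_1$. We cut the ball $(r+\delta/2)K$ into its $2^n$ orthant pieces and translate these so as to cover $T+(\delta/2)K$.

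Expand the function $h(\varepsilon)=\sup_{y\in T}|\langle\varepsilon,y\rangle|$ on $\{-1,1\}^n$ as a multilinear polynomial. Its constant term is $r$. Grouping the other monomials by their last variable gives

$$h(\varepsilon)=r+\langle\varepsilon,p(\varepsilon)\rangle,\qquad\text{where }p_j(\varepsilon)\text{ depends only on }\varepsilon_1,\dots,\varepsilon_{j-1}. \tag{2.2}$$

Let $x\in T+(\delta/2)K$, so that $\langle\varepsilon,x\rangle\le h(\varepsilon)+\delta/2$ for all $\varepsilon$. By (2.2) we can choose $\varepsilon_1,\dots,\varepsilon_n$, one after another, so that $\varepsilon_j(x_j-p_j(\varepsilon))\ge0$ for each $j$. Then $x-p(\varepsilon)$ lies in the orthant $Q_\varepsilon=\{z:\varepsilon_jz_j\ge0\text{ for all }j\}$, and

$$|x-p(\varepsilon)|_1=\langle\varepsilon,x-p(\varepsilon)\rangle=\langle\varepsilon,x\rangle-h(\varepsilon)+r\le r+\delta/2.$$

Hence $T+(\delta/2)K$ is covered by the sets $p(\varepsilon)+\bigl(Q_\varepsilon\cap(r+\delta/2)K\bigr)$, whose volumes add up to $(r+\delta/2)^n\operatorname{vol}K$.

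If $N$ points of $T$ are at mutual distances greater than $\delta$, the balls of radius $\delta/2$ around them are disjoint and lie in $T+(\delta/2)K$. Thus $N(\delta/2)^n\le(r+\delta/2)^n$. A maximal family of such points is a $\delta$-net. $\square$

In the other direction we use the standard maximal inequality for finitely many Rademacher sums, applied to a truncated net.

**PROPOSITION 2.2.** *Let $T\subset\prod_{j\le n}[-w_j,w_j]$ be nonempty, with $w_j<\infty$. For all $\delta,M>0$,*

$$r(T)\le\delta+\frac1n\sum_{j=1}^n(w_j-M)^++M\min\Bigl\{1,\Bigl(\frac{2\log(2N(\delta,T))}{n}\Bigr)^{1/2}\Bigr\}. \tag{2.3}$$

**PROOF.** Take a $\delta$-net of size $N=N(\delta,T)$ and truncate the coordinates of its points at $\pm M$, obtaining $z^1,\dots,z^N\in[-M,M]^n$. Every point of $T$ is within $\delta+n^{-1}\sum_j(w_j-M)^+$ of some $z^l$. It remains to bound the mean of $W=\max_l|\langle\varepsilon,z^l\rangle|$. Clearly $W\le M$. Also, by Jensen's inequality and $\cosh u\le e^{u^2/2}$,

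$$e^{\lambda EW}\le2\sum_{l=1}^N\prod_{j=1}^n\cosh(\lambda z_j^l/n)\le2Ne^{\lambda^2M^2/(2n)},\qquad\lambda>0.$$

Take $\lambda=(2n\log(2N))^{1/2}/M$. $\square$

Finally, fix distinct points $t_0,\dots,t_m$ in $(0,1)$, say $t_k=(k+1)/(m+2)$. There is a constant $C$, depending only on $m$, such that every real polynomial $q$ of degree at most $m$ satisfies

$$|q(1)-q(0)|\le C\sum_{k=0}^mt_k(1-t_k)|q'(t_k)| \tag{2.4}$$

and

$$|q'(0)|\le C\sum_{k=0}^m|q(t_k)|. \tag{2.5}$$

For (2.4), integrate Lagrange's interpolation formula for $q'$ over $[0,1]$. For (2.5), differentiate the formula for $q$ at $0$.

## 3. The law of large numbers.

For $n\ge m$ and $j\le n$, let $R_jf$ be the average of $f(X_{\mathbf i})$ over those $\mathbf i\in I_m^n$ with $i_1=j$, and put $Rf=(R_1f,\dots,R_nf)$. The random distance of Arcones and Giné is

$$\tilde e_{n,1}(f,g)=|Rf-Rg|_1,$$

and $\tilde N_{n,1}(\delta,\mathscr F)$ is the $\delta$-covering number of $\mathscr F$ for this distance.

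**THEOREM 3.1** [Arcones and Giné (1993)]. *For a measurable class $\mathscr F$ of symmetric functions on $S^m$ with $P^mF<\infty$, each of the following statements implies the other two:*

(i) $\|U_m^n-P^m\|_{\mathscr F}\to0$ *almost surely.*

(ii) $E\bigl\|n^{-m}\sum_{\mathbf i\in I_m^n}\varepsilon_{i_1}f(X_{\mathbf i})\bigr\|_{\mathscr F}\to0$.

(iii) *For every $\delta>0$, $n^{-1}\log\tilde N_{n,1}(\delta,\mathscr F)\to0$ in outer probability.*

**PROOF.** Set

$$D_n=\|U_m^n-P^m\|_{\mathscr F},\qquad a_n=ED_n,\qquad b_n=E\|\operatorname{Av}\varepsilon_{i_1}f(X_{\mathbf i})\|_{\mathscr F}.$$

Both means are at most $2P^mF$. Since $\#I_m^n/n^m\to1$, (ii) says that $b_n\to0$.

Let $\mathscr G_n$ be the completed $\sigma$-field of events invariant under permutations of $X_1,\dots,X_n$. The statistic $U_m^{n+1}$ is the average of the $n+1$ copies of $U_m^n$ obtained by omitting one observation, so $D_{n+1}\le E[D_n\mid\mathscr G_{n+1}]$. A nonnegative integrable reversed submartingale converges almost surely and in $L_1$ [Dudley (1989), Theorem 10.6.4]. Hence (i) says that $a_n\to0$.

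By Fubini's theorem we may discard one null set, not depending on $f$, outside which each $F(X_{\mathbf i})$ is finite and remains so when any of its arguments are integrated against $P$.

**(ii) $\Rightarrow$ (i).** For $0\le t\le1$ put $\mu_j=t\delta_{X_j}+(1-t)P$ and

$$\varphi_f(t)=\operatorname{Av}\,(\mu_{i_1}\times\cdots\times\mu_{i_m})f.$$

This is a polynomial in $t$ of degree at most $m$, and $\varphi_f(1)-\varphi_f(0)=U_m^n(f)-P^mf$. By the product rule and the symmetry of $f$,

$$\varphi_f'(t)=m\operatorname{Av}\,\bigl((\delta_{X_{i_1}}-P)\times\mu_{i_2}\times\cdots\times\mu_{i_m}\bigr)f. \tag{3.1}$$

Fix $t$. Given $X$, draw independent pairs $(\eta_j,Z_j)\in\{-1,1\}\times S$ as follows. With probability $t$, let $Z_j=X_j$ and let $\eta_j$ be a random sign of mean $1-t$. Otherwise, draw $Z_j$ afresh from $P$ and let $\eta_j$ be an independent random sign of mean $-t$. For bounded measurable $g$,

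$$E[g(Z_j)\mid X]=\mu_jg,\qquad E[\eta_jg(Z_j)\mid X]=t(1-t)(\delta_{X_j}-P)g. \tag{3.2}$$

Taking expectations gives $Eg(Z_j)=Pg$ and $E\eta_jg(Z_j)=0$, so $(\eta_j,Z_j)$ has the law of $(\varepsilon_j,X_j)$. The $j$th pair depends on $X$ only through $X_j$, so the pairs are also unconditionally independent.

The indices in $\mathbf i$ are distinct. Therefore (3.1), (3.2) and conditional independence yield

$$t(1-t)\varphi_f'(t)=m\,E\bigl[\operatorname{Av}\eta_{i_1}f(Z_{\mathbf i})\mid X\bigr].$$

For all $f$ at once, the right side is bounded in absolute value by $mE[\,\|\operatorname{Av}\eta_{i_1}f(Z_{\mathbf i})\|_{\mathscr F}\mid X]$, a variable of mean $mb_n$. Using this at $t_0,\dots,t_m$ in (2.4), we obtain

$$a_n\le Cm(m+1)\,b_n. \tag{3.3}$$

**(i) $\Rightarrow$ (ii).** Put $\bar f=f-P^mf$ and

$$\psi_f(t)=\operatorname{Av}\Bigl[\bar f(X_{\mathbf i})\prod_{k=1}^m\frac{1+t\varepsilon_{i_k}}2\Bigr].$$

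This is again a polynomial of degree at most $m$. By the symmetry of $f$,

$$\psi_f'(0)=m2^{-m}\operatorname{Av}\varepsilon_{i_1}\bar f(X_{\mathbf i}). \tag{3.4}$$

Fix $t\in[0,1]$. Given $X$ and $\varepsilon$, form a random set $B\subset\{1,\dots,n\}$ by including each $j$ independently with probability $(1+t\varepsilon_j)/2$. Then

$$\psi_f(t)=E\bigl[\operatorname{Av}\mathbf 1_{\{\mathbf i\in B^m\}}\bar f(X_{\mathbf i})\mid X,\varepsilon\bigr].$$

The average on the right vanishes if $\#B<m$. Otherwise it is the $U$-statistic of $\bar f$ on the subsample $(X_j)_{j\in B}$, multiplied by $\binom{\#B}{m}/\binom nm\le1$. Unconditionally, $B$ is a uniformly distributed subset independent of $X$. So $|\psi_f(t)|$ is bounded, for all $f$ at once, by a variable of mean at most

$$\bar a_n=2^{-n}\sum_{k=m}^n\binom nka_k.$$

Now apply (2.5) and (3.4). Replacing $\bar f$ by $f$ costs at most $P^mF\cdot E|n^{-1}\sum_j\varepsilon_j|\le n^{-1/2}P^mF$, and so

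$$b_n\le C2^{m+1}\bar a_n+n^{-1/2}P^mF. \tag{3.5}$$

The weights defining $\bar a_n$ have sum at most $1$ and tend to $0$ for each fixed $k$. Hence $a_n\to0$ implies $\bar a_n\to0$, and then $b_n\to0$.

**(ii) $\Rightarrow$ (iii).** The random set $T_n=\{Rf:f\in\mathscr F\}$ is bounded, because $|R_jf|\le R_jF$. Since $\operatorname{Av}\varepsilon_{i_1}f(X_{\mathbf i})=\langle\varepsilon,Rf\rangle$, we have

$$b_n=Er(T_n),\qquad\tilde N_{n,1}(\delta,\mathscr F)=N(\delta,T_n).$$

Proposition 2.1 and $\log(1+u)\le u$ give

$$E^*\bigl[n^{-1}\log\tilde N_{n,1}(\delta,\mathscr F)\bigr]\le2b_n/\delta, \tag{3.6}$$

and (iii) follows by Markov's inequality.

**(iii) $\Rightarrow$ (ii).** Apply Proposition 2.2 to $T_n$ with $w_j=R_jF$. By convexity, $E(R_jF-M)^+\le P^m(F-M)^+$. The minimum in (2.3) is at most $1$ and tends to $0$ in outer probability, so its outer expectation tends to $0$. Therefore

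$$\limsup_{n\to\infty}b_n\le\delta+P^m(F-M)^+.$$

Let $\delta\to0$ and $M\to\infty$. $\square$

For $1\le p\le\infty$, let $\tilde N_{n,p}(\delta,\mathscr F)$ be the covering number obtained when $Rf-Rg$ is measured in the normalized $\ell_p$ norm. Arcones and Giné remark that (iii) may be stated with any $p\in[1,2]$, and with larger $p$ when $\mathscr F$ is uniformly bounded. For the latter they invoke an argument of Talagrand (1987). A count of the same kind recovers both remarks, and it does not require boundedness.

**COROLLARY 3.2.** *Under the hypotheses of Theorem 3.1, fix $p\in[1,\infty]$. Then* (i) *holds if and only if $n^{-1}\log\tilde N_{n,p}(\delta,\mathscr F)\to0$ in outer probability for every $\delta>0$. In that case the convergence also holds in outer mean.*

**PROOF.** Since $\tilde N_{n,1}\le\tilde N_{n,p}\le\tilde N_{n,\infty}$, it is enough to deduce convergence in outer mean for $p=\infty$ from $b_n\to0$.

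Let $0<u<1$ and take a minimal $u\delta$-net of $T_n$. Label each $y\in T_n$ by a nearest net point $z$ and by the vector $k\in\mathbb Z^n$ obtained by rounding the coordinates of $(y-z)/\delta$ toward $0$. Points with the same label differ by at most $2\delta$ in every coordinate. Moreover $\sum_j|k_j|\le un$, so the number of possible $k$ is at most

$$\sum_{k\in\mathbb Z^n}u^{\sum_j|k_j|-un}=\Bigl(u^{-u}\,\frac{1+u}{1-u}\Bigr)^n.$$

Choosing one point for each label that occurs and using (3.6), we get

$$E^*\bigl[n^{-1}\log\tilde N_{n,\infty}(2\delta,\mathscr F)\bigr]\le\frac{2b_n}{u\delta}+u\log\frac1u+\log\frac{1+u}{1-u}.$$

Let $n\to\infty$ and then $u\to0$. $\square$
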